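# Power-law hierarchies and marginal stability in collective choice with bounded utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lee–Lucas model of heterogeneous, interacting agents who choose among $n$ statistically identical options, in the mean field limit and without noise. Intrinsic utilities are i.i.d. and bounded above, with a positive continuous density that behaves as $s^{\gamma-1}$ at distance $s$ from the upper edge. An option with share $q$ carries social utility $Jq^\eta$, where $J$ is smaller than the range of the intrinsic utilities. We prove that if $\gamma\eta<1$, then for every $n$ and in *every* stable equilibrium, the $j$-th largest share lies within constant factors of $j^{-1/(\gamma\eta)}$. If $\gamma\eta>1$, all but boundedly many shares are instead comparable to one another. When $\gamma\eta<1$ and $\gamma\le1$, which for the random-field Potts model ($\eta=1$) just means $\gamma<1$, we find the exact amplitude for $1\ll j\ll n$. In that case every stable equilibrium also becomes marginal as $n\to\infty$: each neighborhood of the instability threshold contains a positive fraction of the eigenvalues of the response matrix.

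## I. Introduction

Spin models in random fields are a standard description of choice under social influence [1, 2]. Much of their appeal comes from the hope that imitation explains two features of real markets. The first is that success is distributed very unequally. Experiments show that social influence increases inequality [3], and Borghesi and Bouchaud suggested that herding contributes to the Pareto tails of sales and wealth [4]. The second is that markets appear to sit close to an instability [5]. In the binary mean field model, this happens only at special parameter values.

Lee and Lucas [6] extended the theory to $n$ mutually exclusive options, and asked how the permutation symmetry among identical options can break. For unimodal utilities and linear interactions, their numerics indicated that one favorite emerges while all other options stay tied. For a two-point distribution they found a geometric hierarchy, which they reported to require finer tuning as it grows deeper. Their treatment of large $n$ concerned the stability of the symmetric point, and left open what the stable states look like.

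In this paper we answer that question for utilities that are bounded above and have a regular upper edge, away from one borderline case. Let $\gamma$ be the edge exponent and $\eta$ the exponent of the social utility, and assume that the coupling is too weak for one option to capture every agent. When $\gamma\eta<1$, stability alone forces a Zipf-type law with exponent $1/(\gamma\eta)$, however weak the coupling. When also $\gamma\le 1$, stability fixes the amplitude and forces a market with many options to be marginally stable. Both features above thus arise in a static model of identical options, with no tuning of the coupling.

Most derivations of such laws use random growth or migration [7–10]. In a model related to ours, with price-setting sellers, Lucas found heavy-tailed shares numerically in a non-equilibrium phase [11]. The static theories of Hsu [12] and Geerolf [13] obtain power laws from built-in differences among goods or among people. Geerolf's theory shares with ours the idea that only the behavior of a distribution near its upper edge matters. Marginal stability is familiar from glasses and from ecosystems with random interactions [14, 15]. To our knowledge, neither phenomenon has been derived before for the equilibria of the symmetric mean field choice model. Our proof borrows one classical tool, the sweeping (balayage) of a fractional potential, whose kernel is the overshoot law of a stable subordinator [16, 17]. We prove the identity that we need.

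Section II defines the model, and Section III states the results and gives examples. Section IV derives the exponent. Section V obtains the amplitude and marginal stability from a maximum principle. The appendices contain the link between energy minima and stability, and three integrals.

## II. The Model

### A. Utilities

Each member of a continuum of agents picks one of $n\ge2$ options. If option $j$ has share $q_j$, an agent values it at
$$
V_j=a_j+Jq_j^{\eta}-\xi_j .
$$
The shortfall $\xi_j\ge0$ measures how far the option is from that agent's ideal. The shortfalls are i.i.d., with distribution function $G$. We make two assumptions throughout.

**(H1)** $G$ has a density $G'$ that is continuous and positive on an interval $(0,D)$, where $D\le\infty$, and is zero elsewhere. For some $A,\gamma>0$, we have $G'(s)\sim A\gamma s^{\gamma-1}$ as $s\downarrow0$.

**(H2)** $\eta>0$ and $0<J<D$.

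The restriction $J<D$ is natural, because total monopoly is an equilibrium among identical options when $J\ge D$.

Our main interest is in *identical options*, for which all $a_j=0$. To test robustness, we also allow quality or price offsets $a_j\in[0,\varepsilon]$. We fix $\delta>0$ with $J+2\delta<D$, and require $0\le\varepsilon\le\delta$. Write
$$
p=\frac1\eta,\qquad \zeta=\frac1{\gamma\eta},\qquad Q(y)=\Big(\frac yJ\Big)^p,\qquad y_j=Jq_j^\eta,\qquad h_j=a_j+y_j ,
$$
so that $q_j=Q(y_j)$.

### B. Equilibria and Stability

A share vector is an *equilibrium* if, for every $j$,
$$
q_j=\mathrm P\big(h_j-\xi_j>h_i-\xi_i\ \text{ for all } i\neq j\big).
$$
Since $J+\varepsilon<D$, every share in an equilibrium is positive.

The density of agents who are indifferent between $i$ and $j$, and prefer both to all other options, is
$$
w_{ij}=\int G'(h_i-u)\,G'(h_j-u)\prod_{k\ne i,j}\big(1-G(h_k-u)\big)\,du .
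$$
We call an equilibrium *stable* if all the $w_{ij}$ are finite and
$$
\sum_{i<j}w_{ij}(v_i-v_j)^2\le\sum_jQ'(y_j)\,v_j^2\qquad\text{for all }v\in\mathbb R^n. \tag{1}
$$
Equivalently, the symmetric response matrix $\alpha$, with entries
$$
\alpha_{jj}=\frac{\sum_{i\ne j}w_{ij}}{Q'(y_j)},\qquad \alpha_{ij}=-\frac{w_{ij}}{\sqrt{Q'(y_i)Q'(y_j)}}\quad(i\neq j),
$$
has no eigenvalue above $1$. This is the linear stability criterion of [6], with the marginal case included. For $J=\eta=1$, $\alpha$ is exactly the matrix used there.

### C. The Energy

Up to an additive constant, the energy of [6] is
$$
E(\vec q\,)=\sum_j\int_0^{y_j}Q(y)\,dy-\Phi(\vec h),\qquad 
\Phi(\vec h)=\mathrm E\Big[\max_i(h_i-\xi_i)-\max_i(-\xi_i)\Big].
$$
For $\eta=1$, it is the mean field energy of the ferromagnetic random-field Potts model at zero temperature.

**Proposition 1.** *Every local minimum of $E$ on the simplex is a stable equilibrium. In particular, stable equilibria exist for every $n$.*

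The proof is in Appendix A. Our theorems therefore cover the ground states and all metastable states.

## III. Spontaneous Power Laws

### A. Results

In this section, shares are listed in decreasing order, $q_1\ge\dots\ge q_n$.

**Theorem 1.** *Assume (H1) and (H2). There are constants $c,C>0$, depending only on $G$, $J$ and $\eta$, such that the following hold for all $n\ge2$.*

*(a) If $\gamma\eta<1$ and the options are identical, every stable equilibrium satisfies*
$$
c\,j^{-\zeta}\le q_j\le C\,j^{-\zeta}\qquad(1\le j\le n) \tag{2}
$$
*and*
$$
\Big|\sum_{j\le m}G(Jq_j^\eta)-(\zeta-1)\log m\Big|\le C\qquad(1\le m\le n). \tag{3}
$$

*(b) If $\gamma\eta<1$ and $0<\varepsilon\le c$, every stable equilibrium satisfies the bounds in (2) for $j\le\min(n,c\,\varepsilon^{-\gamma})$.*

*(c) If $\gamma\eta>1$ and the options are identical, every equilibrium satisfies $q_j\le Cq_n$ for all $j>C$.*

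The boundary $\gamma\eta=1$ is therefore sharp. Equation (3) determines the amplitude on a logarithmic average. The next theorem determines it rank by rank.

**Theorem 2.** *Assume (H1) and (H2), with identical options, $\gamma\eta<1$ and $\gamma\le1$. For each $\tau>0$ there is a constant $K=K(\tau,G,J,\eta)$ such that every stable equilibrium satisfies*
$$
\big|\,j\,G(Jq_j^\eta)-(\zeta-1)\big|\le\tau,\qquad 1-\tau\le\alpha_{jj}\le1\qquad(K\le j\le n/K). \tag{4}
$$
*Moreover, if $n\ge K$, at least $n/K$ eigenvalues of $\alpha$ lie in $[1-\tau,1]$.*

In other words, uniformly over all stable equilibria,
$$
q_j\sim J^{-1/\eta}\Big(\frac{\zeta-1}{A\,j}\Big)^{\zeta}\qquad\text{as } j\to\infty \text{ and } n/j\to\infty .
$$
Each option in this range is also on the verge of tipping. Whenever $1-\alpha$ is invertible, the Cauchy–Schwarz inequality gives $[(1-\alpha)^{-1}]_{jj}\ge(1-\alpha_{jj})^{-1}$, and the right side diverges. The matrix $(1-\alpha)^{-1}$ is the one that governs mean avalanche sizes and finite size fluctuations in the analysis of [6].

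A rough argument, not used in the proofs, explains the constant $\zeta-1$. Suppose that an agent examines the options in order of popularity, and accepts option $j$ if its social utility exceeds its shortfall. If this has probability $G(Jq_j^\eta)=b/j$, the agent reaches rank $j$ with probability about $j^{-b}$. Hence $q_j\propto j^{-1-b}$. But $G(Jq_j^\eta)=b/j$ also means that $q_j\propto j^{-\zeta}$, so $b=\zeta-1$.

### B. Examples

*Quadratic mismatch.* Let $\xi=Z^2$, where the standard Gaussian $Z$ is the difference between a product and an agent's ideal. Take the Potts interaction $\eta=1$. Then $\gamma=1/2$ and $A=\sqrt{2/\pi}$, so for every $J>0$,
$$
q_j\sim\frac{\pi}{2J\,j^2}.
$$
The permutation symmetry is broken completely here, as it is for identical options whenever $\gamma\le1/2$. Indeed, a tie $h_i=h_j$ would bound $w_{ij}$ below by a positive multiple of $\int_0^\delta s^{2\gamma-2}ds=\infty$. There are thus at least $n!$ stable equilibria. The density of $Z^2$ is unbounded but monotone, so unimodality alone does not give the single-favorite pattern.

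*Diminishing returns.* Let $\xi$ be uniform on $[0,1]$, with $J<1$ and any $\eta<1$. Then $\gamma=1$ and $\zeta=1/\eta$. For the social utility $J\sqrt q$, we get $q_j\sim(Jj)^{-2}$.

*Logistic utilities.* The effect is absent for the logistic law emphasized in [6], and for the Gumbel law behind the logit model. If $F$ is either distribution function, with scale $1/\beta$, then
$$
q_j=\int (F'/F)(u-h_j)\prod_iF(u-h_i)\,du,
$$
and $\log(F'/F)$ is $\beta$-Lipschitz. The shares of identical options are then within a factor $e^{\beta J}$ of each other, for all $n$.

## IV. The Exponent

In this section we prove Theorem 1. The letters $c$ and $C$ denote positive constants that depend only on $G,J,\eta$ and may change from line to line. We write $X\asymp Y$ if $cY\le X\le CY$.

Label the options so that $h_1\ge\dots\ge h_n>0$, and set
$$
\kappa=p-\gamma=\gamma(\zeta-1),\qquad \ell=\max(h_n,2\varepsilon).
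$$
Then $q_j\le Ch_j^p$ for all $j$, and $q_j\asymp h_j^p$ when $h_j\ge\ell$. For identical options, $\ell=h_n$.

### A. The Distribution of Realized Utility

Let $\Lambda=-\log(1-G)$ and $\lambda=\Lambda'$. Both vanish on the negative axis. By (H1), $G'(s)\asymp\lambda(s)\asymp s^{\gamma-1}$ on $(0,J+2\delta]$. Therefore
$$
\Lambda(h)-\Lambda(h-u)\asymp u\,h^{\gamma-1}\qquad(0<u\le h\le J+2\delta). \tag{5}
$$

The utility that an agent actually obtains has distribution function
$$
H(u)=\prod_i\big(1-G(h_i-u)\big).
$$
For $-\delta\le u<u'$, we have
$$
\log\frac{H(u')}{H(u)}=\sum_i\big[\Lambda(h_i-u)-\Lambda(h_i-u')\big]. \tag{6}
$$
Let $H_j$ be the same product with the factor $j$ omitted. Then $H\le H_j$, with equality at $u=h_j$. Conditioning on the best competing offer gives
$$
q_j=\int G(h_j-u)\,dH_j(u). \tag{7}
$$
In a stable equilibrium, taking $v$ to be the $j$-th coordinate vector in (1) gives
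$$
\int G'(h_j-u)\,dH_j(u)=\alpha_{jj}\,Q'(y_j)\le \frac{p\,q_j}{y_j}. \tag{8}
$$
Apart from the eigenvalue count in Theorem 2, this is the only consequence of stability that the proofs use.

**Lemma 1.** *In any equilibrium,*
$$
q_j\le C\int_{-\delta}^{h_j}\lambda(h_j-u)H(u)\,du, \tag{9}
$$
$$
0\le q_j-\int_0^{h_j}\lambda(h_j-u)H(u)\,du\le C\big(H(0)\,h_j^\gamma+q_n\big). \tag{10}
$$

*Proof.* The agents who choose $j$ and obtain a utility in $du$ have mass $G'(h_j-u)H_j(u)\,du$. For $u>-\delta$, this equals $\lambda(h_j-u)H(u)\,du$. The agents with utility below $-\delta$ have total mass $H(-\delta)$. Since $H$ is nondecreasing and $\Lambda(h_i+\delta)-\Lambda(h_i)\ge c$, for every $i$ we have
$$
H(-\delta)\le C\int_{-\delta}^0\lambda(h_i-u)H(u)\,du\le Cq_i .
$$
The first inequality, with $i=j$, proves (9).

The difference in (10) is the mass of agents who choose $j$ and have negative utility. We split it into three parts.

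- The range $u<-\delta$ contributes at most $H(-\delta)\le Cq_n$.
- The range $\max(-h_j,-\delta)\le u\le0$ contributes at most $CH(0)h_j^\gamma$.
- If $-\delta\le u\le-h_j$, both $h_j-u$ and $h_n-u$ lie in $[|u|,2|u|]$. Hence $\lambda(h_j-u)\le C\lambda(h_n-u)$, and this range contributes at most $Cq_n$. ∎

*Proof of Theorem 1(c).* Since $H\le1$, Eq. (10) gives $q_j\le C(q_j^{\gamma\eta}+q_n)$. If $\gamma\eta>1$, it follows that either $q_j\ge c$ or $q_j\le 2Cq_n$. At most $1/c$ options have $q_j\ge c$. ∎

For the rest of this section, $\kappa>0$ and the equilibrium is stable.

### B. No Scale Is Skipped

A small option can be stable only if few agents are within its reach.

**Lemma 2.** *For every $j$, $H(h_j)\le Ch_j^\kappa$. In particular, $h_1\ge c$.*

*Proof.* Write $h,y,q$ for $h_j,y_j,q_j$. Since $qy^{-\gamma}=J^{-p}y^\kappa\le Ch^\kappa$, it suffices to show that $H(h)\le Cqy^{-\gamma}$.

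Equation (7) gives
$$
H_j(h-y/2)\le \frac{q}{G(y/2)}\le Cqy^{-\gamma}.
$$
For $0\le s<y/2$, Eq. (8) gives
$$
\big[H_j(h-s)-H_j(h-y/2)\big]\inf_{(s,\,y/2]}G'\le \frac{pq}{y}.
$$
If $\gamma\le1$, take $s=0$. The infimum is at least $cy^{\gamma-1}$, and the claim follows.

If $\gamma>1$, the infimum is at least $cs^{\gamma-1}$, and we obtain
$$
H(h-s)\le C\,q\,y^{-1}s^{1-\gamma}\qquad(0<s\le y/2). \tag{11}
$$
Let $L(s)=\log[H(h)/H(h-s)]$ for $0\le s\le h+\delta$. If $L(y/2)\le1$, Eq. (11) with $s=y/2$ proves the claim. Otherwise, choose $s_0<y/2$ with $L(s_0)=1$.

By (6), $L'(s)\asymp\sum_i(h_i-h+s)_+^{\gamma-1}$, and this sum is nondecreasing in $s$. Thus $L(s)\ge cs/s_0$ for $s\ge s_0$. Equation (9) now gives
$$
q\le CH(h)\int_0^{h+\delta}s^{\gamma-1}e^{-L(s)}ds\le CH(h)\,s_0^\gamma .
$$
On the other hand, (11) gives
$$
H(h)=eH(h-s_0)\le Cq\,y^{-1}s_0^{1-\gamma}.
$$
Multiplying the last two inequalities shows that $s_0\ge cy$. The second of them then proves the claim.

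Finally, $h_1\ge c$ because $H(h_1)=1$. ∎

**Lemma 3.** *There is a constant $K_0\ge2$ such that $H(u)\asymp u^\kappa$ for $K_0\ell\le u\le h_1$. The upper bound $H(u)\le Cu^\kappa$ holds for all $u\ge\ell$.*

*Proof.* Let $b=h_j\ge K_0\ell$, and let $0<\theta<1$. We have $q_j\ge cb^p$, $q_n\le C\ell^p$, and $H(0)\le H(h_n)\le C\ell^\kappa$. Split the integral in (10) at $(1-\theta)b$ and apply Lemma 2. This gives
$$
cb^p\le Cb^\gamma H\big((1-\theta)b\big)+C\theta^\gamma b^p+C\big(K_0^{-\kappa}+K_0^{-p}\big)b^p,
$$
with constants independent of $\theta$ and $K_0$. Fix $\theta$ small and $K_0$ large. Then $H((1-\theta)b)\ge cb^\kappa$, while $H(b)\le Cb^\kappa$. By (6) and (5),
$$
C\ge\log\frac{H(b)}{H((1-\theta)b)}\ge c\sum_{i\le j}b\,h_i^{\gamma-1}.
$$
Here we used that $\theta h_i\le h_i-(1-\theta)b\le h_i$ for $i\le j$.

Since $b>h_n$, there is a next level $h_{j+1}$. Only the options $i\le j$ contribute to (6) between $h_{j+1}$ and $b$. Hence
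$$
\log\frac{H(b)}{H(h_{j+1})}\le\sum_{i\le j}\big[\Lambda(h_i)-\Lambda(h_i-b)\big]\le C\sum_{i\le j}b\,h_i^{\gamma-1}\le C .
$$
Thus $H(h_{j+1})\ge ch_j^\kappa$. Lemma 2 then gives $h_{j+1}\ge ch_j$, so consecutive levels have bounded ratio.

Given $u\in[K_0\ell,h_1]$, choose $j$ with $h_{j+1}<u\le h_j$. Then $u\asymp h_j$, and
$$
ch_j^\kappa\le H(h_{j+1})\le H(u)\le H(h_j)\le Ch_j^\kappa .
$$
The upper bound extends to $u>h_1$ because $h_1\ge c$. It then extends to $\ell\le u\le K_0\ell$ by monotonicity. ∎

### C. Counting Options

Let $N(x)$ be the number of options with $h_j\ge x$.

**Lemma 4.** *For $x\ge\ell$,*
$$
N(x)\le Cx^{-\gamma},\qquad\sum_{h_j\ge x}h_j^{\gamma-1}\le\frac Cx . \tag{12}
$$
*For $\ell\le x\le h_1$, we also have $N(x)\ge cx^{-\gamma}$.*

*Proof.* An agent who chooses an option with $h_j<2x$ obtains a utility below $2x$. The options with $x\le h_j<2x$ therefore have total share at most $H(2x)\le Cx^\kappa$. Each has share at least $cx^p$, so there are at most $Cx^{-\gamma}$ of them. Summing over dyadic intervals proves both bounds in (12).

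By Lemma 3, there is a constant $R_1>1$ such that $\log[H(R_1x)/H(x)]\ge2$ whenever $K_0\ell\le x\le h_1/R_1$. Expand this logarithm using (6). If $R_2\ge2R_1$, the options with $h_j\ge R_2x$ contribute at most
$$
CR_1x\sum_{h_j\ge R_2x}h_j^{\gamma-1}\le \frac{CR_1}{R_2}.
$$
Fix $R_2$ so that this is at most $1$. Every other contributing option has $x<h_j<R_2x$, and contributes at most $C(R_2x)^\gamma$. Hence $N(x)\ge cx^{-\gamma}$ in this range.

For general $x\in[\ell,h_1]$, use $N(x)\ge N(K_0x)$ if $K_0x\le h_1/R_1$. Otherwise $x\ge c$, and $N(x)\ge1$ suffices. ∎

*Proof of Theorem 1(a) and (b).* Suppose that $h_j\ge\ell$. Then $j\le N(h_j)\le Ch_j^{-\gamma}$. If $h_j=h_1$, then $h_j\ge c$. If not, then $j>N(x)\ge cx^{-\gamma}$ for every $x\in(h_j,h_1]$. In either case,
$$
h_j\asymp j^{-1/\gamma}. \tag{13}
$$
For identical options this holds for all $j$, which proves (2).

For (b), take $\varepsilon$ small enough that $2\varepsilon\le h_1$. If $h_j<\ell$, then $\ell=2\varepsilon$ and $j>N(2\varepsilon)\ge c\varepsilon^{-\gamma}$. So for $j\le c\varepsilon^{-\gamma}$ we have both (13) and $h_j\ge2\varepsilon$. The $j$-th largest of the $y_i$ lies in $[h_j-\varepsilon,h_j]$, and is therefore comparable to $h_j$. This proves (b).

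It remains to prove (3). Set $u=\min(K_0h_m,h_1)$. Then $H(u)\asymp h_m^\kappa$. This follows from Lemma 3 if $u=K_0h_m$, and otherwise from $H(u)=1$ and $h_m\asymp1$. By (5) and (12),
$$
-\log H(u)=\sum_{h_i>u}\Lambda(h_i-u)=\sum_{h_i>u}\Lambda(h_i)+O(1).
$$
All indices in this sum are smaller than $m$. Including the remaining indices $i\le m$ adds at most $Cmu^\gamma=O(1)$. Hence
$$
\sum_{i\le m}\Lambda(h_i)=\kappa\log\frac1{h_m}+O(1)=(\zeta-1)\log m+O(1).
$$
Finally, $\Lambda(h_i)-G(h_i)=O(h_i^{2\gamma})=O(i^{-2})$, which is summable. ∎

## V. The Amplitude and Marginal Stability

We now prove Theorem 2. The options are identical, $\kappa>0$ and $\gamma\le1$. We choose the unit of utility so that $A=1$. This changes none of $q_j$, $G(h_j)$ and $\alpha$.

Consider any sequence of stable equilibria and ranks $j$, with $j\to\infty$ and $n/j\to\infty$. To prove (4), it suffices to find a subsequence along which $jG(h_j)\to\zeta-1$ and $\alpha_{jj}\to1$.

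### A. The Scaling Limit

Put $x=h_j$. By (13), $x\to0$ and $\ell/x\to0$. Define
$$
\nu_x=x^\gamma\sum_i\boldsymbol\delta_{h_i/x},\qquad W_x(u)=J^p x^{-\kappa}H(xu),
$$
where $\boldsymbol\delta$ denotes a unit point mass. For each fixed $t>0$, Lemmas 3 and 4 show that eventually
$$
\nu_x([t,\infty))\asymp t^{-\gamma},\qquad\int_{[t,\infty)}h^{\gamma-1}\nu_x(dh)\le\frac Ct,\qquad W_x(t)\asymp t^\kappa, \tag{14}
$$
with constants independent of $t$. Pass to a subsequence along which $W_x(1)$ converges and $\nu_x$ converges vaguely on $(0,\infty)$ to a measure $\nu$.

For $0<u<u'$, Eq. (6) gives
$$
\log\frac{W_x(u')}{W_x(u)}=\int\frac{\Lambda(x(h-u))-\Lambda(x(h-u'))}{x^\gamma}\,\nu_x(dh)\ \longrightarrow\ \int\big[(h-u)_+^\gamma-(h-u')_+^\gamma\big]\,\nu(dh).
$$
Indeed, the integrand vanishes for $h\le u$ and converges locally uniformly. For $h\ge 2u'$ it is $O(h^{\gamma-1})$, so (14) controls the tail.

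Thus $W_x$ converges to a continuous function $W$, and by monotonicity the convergence is locally uniform on $(0,\infty)$. The limit is locally absolutely continuous, with
$$
W(u)\asymp u^\kappa,\qquad(\log W)'(u)=\gamma\int_{(u,\infty)}(h-u)^{\gamma-1}\nu(dh)\quad\text{a.e.} \tag{15}
$$
We set $W(0)=0$. Let $S$ be the support of $\nu$ in $(0,\infty)$, and call the components of its complement *gaps*. Define
$$
(Ik)(h)=\gamma\int_0^h(h-u)^{\gamma-1}k(u)\,du,\qquad\varphi=IW',\qquad\varphi_*(h)=p\,h^{p-1}.
$$
We claim that the limit has three properties.

**(P1)** There is a constant $R$ such that every gap has the form $(a,b)$, with $a,b\in S$ and $b\le Ra$.

**(P2)** On each gap, $W$ is smooth and $\log W$ is convex.

**(P3)** For every $h\in S$, we have $\int_0^h\varphi=h^p$ and $\varphi(h)\le\varphi_*(h)$.

By (14), $\nu([t,\infty))\asymp t^{-\gamma}$. For a suitable $R$, every interval $[t,Rt]$ therefore meets $S$, which proves (P1). On a gap, the right side of the second formula in (15) is smooth. It is also nondecreasing there, because $\gamma\le1$. This proves (P2).

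For (P3), fix $h\in S$ and choose options $i$ along the sequence such that $t=h_i/x\to h$. Divide (10) by $Q(x)$. The error term is $O((\ell/x)^\kappa+(\ell/x)^p)$, so
$$
t^p=\int_0^t x^{1-\gamma}\lambda(xs)\,W_x(t-s)\,ds+o(1).
$$
The factor $x^{1-\gamma}\lambda(xs)$ is at most $Cs^{\gamma-1}$ and tends to $\gamma s^{\gamma-1}$. Dominated convergence gives $h^p=(IW)(h)$. By Tonelli's theorem, $(IW)(h)=\int_0^h\varphi$.

Next, fix $0<u_1<u_2<h$, and restrict the integral in (8) to $[xu_1,xu_2]$. This gives
$$
\alpha_{ii}\,p\,t^{p-1}\ge\int_{u_1}^{u_2}x^{1-\gamma}G'\big(x(t-u)\big)\ d\!\left[\frac{W_x(u)}{1-G(x(t-u))}\right].
$$
The nondecreasing function in brackets is the rescaled $H_i$, and it converges to $W$. The integrand converges uniformly to $\gamma(h-u)^{\gamma-1}$. Take the limit, and then let $u_1\downarrow0$ and $u_2\uparrow h$. We obtain
$$
\liminf\alpha_{ii}\ge\frac{\varphi(h)}{\varphi_*(h)}. \tag{16}
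$$
Since $\alpha_{ii}\le1$, this completes the proof of (P3).

### B. A Maximum Principle

Stability bounds $\varphi$ only at the levels that are occupied by options. We now show that the bound spreads across the gaps. The equilibrium condition then forces it to be saturated everywhere.

Let
$$
W_*(u)=\frac{\Gamma(p+1)}{\Gamma(\gamma+1)\Gamma(\kappa+1)}\,u^\kappa,
$$
so that $IW_*'=\varphi_*$.

**Proposition 2.** *Let $0<\gamma\le1$, $\kappa>0$ and $p=\gamma+\kappa$. Let $W$ be nondecreasing and locally absolutely continuous on $[0,\infty)$, with $W(0)=0$ and $W>0$ elsewhere. Let $S$ be a relatively closed subset of $(0,\infty)$. If (P1)–(P3) hold, then $W=W_*$.*

*Proof.* It is enough to prove that $\varphi\le\varphi_*$ everywhere. Indeed, $S$ is unbounded, and (P3) gives $\int_0^h(\varphi_*-\varphi)=0$ for $h\in S$. So the inequality implies that $\varphi=\varphi_*$ almost everywhere. For $\gamma=1$ this says that $W=W_*$. For $\gamma<1$, the same conclusion follows from Abel's formula
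$$
\int_0^t(t-h)^{-\gamma}(Ik)(h)\,dh=\frac{\gamma\pi}{\sin\pi\gamma}\int_0^tk(u)\,du, \tag{17}
$$
which is a consequence of (B1) in Appendix B.

If $\gamma=1$, then $\log(\varphi/\varphi_*)=\log(W/W_*)$. This function is continuous, convex on each gap, and nonpositive on $S$. Hence it is nonpositive everywhere.

Now let $\gamma<1$. In the rest of the proof, constants depend only on $\gamma$, $\kappa$ and $R$. For a point $h$ in a gap $(a,b)$, write
$$
s=\frac{h-a}{b-a},\qquad r=\frac{h-a}{h}\le Rs .
$$
By (P1), $\varphi_*(a)\le(1+Cr)\varphi_*(h)$ and $\varphi_*(b)\asymp\varphi_*(h)$.

*Step 1: a first bound.* The kernel of $I$ is decreasing in $h$, so
$$
\varphi(h)\le\varphi(a)+\gamma\int_a^h(h-u)^{\gamma-1}W'(u)\,du. \tag{18}
$$
Substitute $u=a+s(u'-a)$, with $u'\in(a,b)$. By (P2), $W'$ is nondecreasing on the gap, so the last term is at most $s^\gamma\varphi(b)$. With (P3), this gives
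$$
\frac{\varphi(h)}{\varphi_*(h)}\le1+Cs^\gamma. \tag{19}
$$
In particular, $M=\sup(\varphi/\varphi_*)\le C$.

Suppose, for a contradiction, that $M>1$. Set
$$
k=W'-MW_*',\qquad\chi=Ik=\varphi-M\varphi_*\le0 .
$$
Equation (17) shows that $W\le MW_*$ everywhere.

*Step 2: the sign of $k$.* At any point of a gap where $k\ge0$, (P2) gives
$$
W''\ge\frac{W'^{\,2}}{W}\ge M\frac{W_*'^{\,2}}{W_*}>MW_*'' .
$$
So $k'>0$ at that point. Once $k$ is nonnegative, it therefore increases throughout the rest of the gap. This leaves two possibilities for $h$:

- **Case I:** $k(h)\ge0$. Then $k\le k(h)$ on $(a,h)$, and $k\ge k(h)$ on $(h,b)$.
- **Case II:** $k(h)<0$. Then $k<0$ on $(a,h]$.

*Step 3: sweeping.* For $y<a<z$, define
$$
\omega_z(y)=\frac{\sin\pi\gamma}{\pi}\Big(\frac{z-a}{a-y}\Big)^{\gamma}\frac1{z-y}.
$$
By (B2), for every $u<a$,
$$
(z-u)^{\gamma-1}=\int_u^a\omega_z(y)\,(y-u)^{\gamma-1}dy .
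$$
Since $I|k|\le\varphi+M\varphi_*<\infty$, Fubini's theorem gives
$$
\chi(z)=\int_0^a\omega_z(y)\chi(y)\,dy+\gamma\int_a^z(z-u)^{\gamma-1}k(u)\,du. \tag{20}
$$

*Step 4: Case I.* Apply (20) at $z=h$ and at $z=b$. We get
$$
\chi(h)-s^\gamma\chi(b)=\int_0^a(\omega_h-s^\gamma\omega_b)\,\chi\,dy+\int_a^b\psi\,k\,du,
$$
where
$$
\psi(u)=\gamma(h-u)^{\gamma-1}\mathbf 1_{u<h}-\gamma s^\gamma(b-u)^{\gamma-1}.
$$
The first integral is nonpositive, because $\chi\le0$ and
$$
\omega_h(y)-s^\gamma\omega_b(y)=\frac{\sin\pi\gamma}{\pi}\Big(\frac{h-a}{a-y}\Big)^\gamma\Big[\frac1{h-y}-\frac1{b-y}\Big]\ge0 .
$$
The function $\psi$ is positive on $(a,h)$ and negative on $(h,b)$, and its integral is zero. So the second integral equals $\int_a^b\psi\,(k-k(h))\,du$, which is also nonpositive. Therefore
$$
\chi(h)\le s^\gamma\chi(b)\le-(M-1)s^\gamma\varphi_*(b)\le-c(M-1)s^\gamma\varphi_*(h). \tag{21}
$$

*Step 5: Case II.* Now $W'\le MW_*'\le Ch^{\kappa-1}$ on $(a,h)$, so (18) gives
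$$
\frac{\varphi(h)}{\varphi_*(h)}\le1+Cr^\gamma. \tag{22}
$$
In (20) with $z=h$, the last term is negative, and $\omega_h\ge cr^\gamma/h$ on $(0,a)$. By (P3), $\int_0^a\chi=-(M-1)a^p$. Since $\chi\le 0$ and $a\ge h/R$, we conclude that
$$
\chi(h)\le-c(M-1)r^\gamma\varphi_*(h). \tag{23}
$$

*Step 6: the contradiction.* Let $\Delta(h)=\varphi(h)/\varphi_*(h)-1$. Take $\sigma=s^\gamma$ in Case I, and $\sigma=r^\gamma$ in Case II. Equations (19) and (21)–(23) show that at every point of every gap,
$$
\Delta(h)\le C\sigma\qquad\text{and}\qquad\Delta(h)\le(M-1)(1-c\sigma).
$$
If $\Delta(h)\ge(M-1)/2$, the first inequality gives $\sigma\ge(M-1)/(2C)$. The second then gives
$$
\Delta(h)\le(M-1)\Big(1-\frac{c(M-1)}{2C}\Big).
$$
On $S$ we have $\Delta\le0$. Hence $\sup\Delta<M-1$, contrary to the definition of $M$. ∎

### C. Back to Finitely Many Options

By Proposition 2 and (15),
$$
\gamma\int_{(u,\infty)}(h-u)^{\gamma-1}\nu(dh)=\frac\kappa u\qquad\text{for almost every }u>0 .
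$$
If $\gamma<1$, multiply by $(u-t)^{-\gamma}$ and integrate over $u>t$. Equations (B1) and (B3) give
$$
\nu((t,\infty))=\frac\kappa\gamma\,t^{-\gamma}=(\zeta-1)\,t^{-\gamma}.
$$
If $\gamma=1$, the same formula is immediate.

In particular, $\nu$ has no atoms. With the tail bound in (14), this shows that $\nu_x((1,\infty))$ and $\nu_x([1,\infty))$ both tend to $\zeta-1$. Since $x=h_j$, the number $jx^\gamma$ lies between them. As $G(x)\sim x^\gamma$, we obtain $jG(h_j)\to\zeta-1$.

Moreover, $1\in S$, and $W=W_*$ gives $\varphi(1)=\varphi_*(1)$. Equation (16) with $i=j$ now shows that $\alpha_{jj}\to1$. This proves (4).

For the eigenvalue count, apply (4) with $\tau/2$ in place of $\tau$, and call the resulting constant $K'$. The principal submatrix of $1-\alpha$ indexed by $K'\le j\le n/K'$ is positive semidefinite, and its diagonal entries are at most $\tau/2$. So at least half of its eigenvalues are at most $\tau$. By Cauchy interlacing, $1-\alpha$ has at least as many eigenvalues in $[0,\tau]$. For large $n$, this number is at least $n/(4K')$. Enlarging $K$ completes the proof of Theorem 2. ∎

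## VI. Conclusion

Under (H1) and (H2), the product $\gamma\eta$ decides how a market of many identical options breaks its symmetry. Above $1$, there are boundedly many leaders and a fringe of comparable shares. Below $1$, every stable state is a power-law hierarchy. If also $\gamma\le1$, the hierarchy has a universal amplitude and becomes marginally stable as $n$ grows. These statements hold for all stable equilibria, so they do not depend on which one the dynamics selects.

Several questions remain open. We have not treated the borderline $\gamma\eta=1$. For $\gamma>1$ and $\gamma\eta<1$, we have the exponent and the averaged amplitude, but the convexity in (P2) is lost. We do not know whether (4) survives there, or whether the options can gather into geometrically spaced tiers. Noise and a finite population should cut off the power law, much as quality differences limit the range in Theorem 1(b), but we have not analyzed either. Finally, the rate at which $1-\alpha_{jj}$ vanishes would indicate how the avalanches of an option grow with its rank.

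## Appendix A: Energy Minima Are Stable Equilibria

We prove Proposition 1. Extend the energy to $\vec y\in\mathbb R^n$ by
$$
\tilde E(\vec y\,)=\sum_j\int_0^{(y_j)_+}Q(y)\,dy-\Phi(\vec a+\vec y\,).
$$
Adding $t$ to every coordinate increases $\Phi$ by $t$. Along such a line, $\tilde E$ is convex, and it is minimized at the unique $t=t(\vec y\,)$ for which $\sum_jQ((y_j+t)_+)=1$. This value of $t$ depends continuously on $\vec y$.

Replacing negative coordinates by zero cannot increase $\tilde E$, because $\Phi$ is nondecreasing. Hence $\tilde E(\vec y\,)\ge E(\vec q\,)$, where $q_j=Q((y_j+t(\vec y\,))_+)$ defines a point of the simplex that depends continuously on $\vec y$. It follows that a local minimum of $E$ on the simplex is a local minimum of $\tilde E$ on $\mathbb R^n$.

Ties between options have probability zero. So $\Phi$ is differentiable, and $\partial_j\Phi$ is the probability of choosing $j$. The condition $\nabla\tilde E=0$ is therefore the equilibrium equation. In particular, all $y_j>0$. Minimality then gives, for each $v\in\mathbb R^n$,
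$$
\Phi(\vec h+tv)+\Phi(\vec h-tv)-2\Phi(\vec h)\le t^2\sum_jQ'(y_j)v_j^2+o(t^2)\qquad(t\downarrow0). \tag{A1}
$$

Let $X_k=h_k-\xi_k$. On the event that $X_i$ is the largest of these and $X_j$ is the second largest,
$$
\max_k(X_k+tv_k)+\max_k(X_k-tv_k)-2X_i\ge\big(t|v_i-v_j|-(X_i-X_j)\big)_+ .
$$
On this event, the difference $z=X_i-X_j>0$ has density
$$
\int G'(h_i-u-z)\,G'(h_j-u)\prod_{k\ne i,j}\big(1-G(h_k-u)\big)\,du .
$$
By Fatou's lemma, the lower limit of this density as $z\downarrow0$ is at least $w_{ij}$.

Divide (A1) by $t^2$ and let $t\downarrow0$. Each ordered pair $(i,j)$ with $v_i\ne v_j$ contributes at least $\tfrac12w_{ij}(v_i-v_j)^2$ to the left side. This proves that the $w_{ij}$ are finite and that (1) holds. Finally, $E$ is continuous on the compact simplex, so it has a minimum. ∎

## Appendix B: Three Integrals

Let $0<\gamma<1$, $u<a<z$ and $t>0$. Then
$$
\int_u^a(y-u)^{\gamma-1}(a-y)^{-\gamma}\,dy=\frac\pi{\sin\pi\gamma}, \tag{B1}
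$$
$$
\int_u^a\frac{(y-u)^{\gamma-1}(a-y)^{-\gamma}}{z-y}\,dy=\frac\pi{\sin\pi\gamma}\,(z-u)^{\gamma-1}(z-a)^{-\gamma}, \tag{B2}
$$
$$
\int_t^\infty\frac{(y-t)^{-\gamma}}y\,dy=\frac\pi{\sin\pi\gamma}\,t^{-\gamma}. \tag{B3}
$$
Each reduces to Euler's integral $\int_0^1v^{\gamma-1}(1-v)^{-\gamma}dv=\pi/\sin\pi\gamma$. The respective substitutions are
$$
v=\frac{y-u}{a-u},\qquad v=\frac{(z-a)(y-u)}{(a-u)(z-y)},\qquad v=\frac ty .
$$
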